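\documentclass[a4paper,11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newcommand\de{\text{d}}
\newcommand\eq[1]{(\ref{eq:#1})}
\newcommand\Var{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Unsynchronized L\'evy Queues in Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ fluid queues in series, each with its own external input, without the ordering of the processing rates that makes such a network solvable. The inputs are i.i.d.\ subordinators with variance $\sigma^2$ and a finite moment of order greater than two. The spare capacity $\delta_k$ of station $k$ is assumed to satisfy $\log(\delta_{k+1}/\delta_k)=O(1/k)$. We prove that, to leading order in the logarithm, the total steady-state content is
$\kappa\sum_k\frac{\sigma^2}{2\delta_k}\log_+^{3/2}\min(k,k/\delta_k)$.
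Here $\kappa\in(0,\infty)$ is a universal constant, whose value we do not determine. The proof also shows that the number of unmatched points in random up-right matching, divided by $\sqrt n(\log n)^{3/4}$, converges to a constant, namely $2^{1/4}\sqrt\kappa$.
\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2020):} 60K25, 60G51, 60D05, 90B15.

\section{Introduction}
\label{intro}

Fluid passes through $n$ stations in series. Station $k$ works at rate $r_k$. It receives the output of station $k-1$ and also an external input $J_k$, which is a subordinator. Put $X_k(t)=J_k(t)-(r_k-r_{k-1})t$, with $r_0=0$. If $r_1\ge\ldots\ge r_n$, then $X_2,\ldots,X_n$ are nondecreasing, and the first $k$ stations together behave as a single queue with net input $X_1+\ldots+X_k$. These are the synchronized queues of Kella and Boxma \cite{kb2020}, who find their joint steady-state transform and decompose it into independent parts.

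The explicit results for tandems of arbitrary length in \cite{kw1992,kella1993,ddr2007} also rest on an ordering of this kind. Two stations with independent inputs can be solved without it \cite{bi2013}, and multi-scale limits for a fixed number of stations are obtained in \cite{dkm2026}. The ordering is a serious restriction. Traffic accumulates along the line, so a network that is dimensioned for its traffic has {\em increasing} rates. We ask how much fluid such a network holds.

We answer this to leading order for long, heavily loaded lines with i.i.d.\ inputs. Let the inputs have mean $m$, variance $\sigma^2$ and a finite moment of order greater than two. Let $\delta_k=r_k-km>0$ be the spare capacity of station $k$, and assume that $|\log(\delta_{k+1}/\delta_k)|\le K/k$ for a fixed $K$. This covers equal spare capacities, square-root safety margins and equal loads. With $\log_+=\max(\log,0)$, put
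\begin{equation}\label{eq:wl}
w_k=\frac{\sigma^2}{2\delta_k}\,,\qquad \ell_k=\log_+\min(k,k/\delta_k)\,.
\end{equation}
The number $w_k$ is the mean content that station $k$ would have if the upstream traffic were a constant flow. Theorem~\ref{thm2} gives a universal constant $\kappa\in(0,\infty)$ such that, for every $\varepsilon>0$, the total steady-state content $S$ satisfies
\begin{equation}\label{eq:main}
E\Big|S-\kappa\sum_{k=1}^nw_k\ell_k^{3/2}\Big|\le\sum_{k=1}^nw_k\big(\varepsilon\ell_k^{3/2}+C\big)\,,
\end{equation}
where $C$ depends only on $\varepsilon$, $K$ and the input law.

For example, let the spare capacities be equal and let $\rho$ be the load of the last station. An ordered network with the same last station has mean content $\rho\sigma^2/(2m(1-\rho))$. As $n\to\infty$ and $\rho\uparrow1$, at any relative speed, $S$ is asymptotically deterministic and is larger than this by the factor
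\[
\kappa\log^{3/2}\min\big(n,1/(1-\rho)\big)\,.
\]
Thus the usual $1/(1-\rho)$ heavy-traffic scaling fails for long lines. Logarithmic corrections of another kind are known for tandems whose cross traffic leaves after one station \cite{blc2011}.

The logarithm comes from a connection with the up-right matching problem of \cite{klm1984}. There the expected number of unmatched points has order $\sqrt n(\log n)^{3/4}$. The lower bound is due to Shor \cite{shor1986}, and the upper bound to Leighton and Shor \cite{ls1989} and Rhee and Talagrand \cite{rt1988}. We use these bounds to see that $\kappa$ is positive and finite. They leave a gap between the two constants, and the heart of this paper is to close it (Theorem~\ref{thm1} and Corollary~\ref{cor1}). We know of no earlier proof that this limit exists.

The closest result that we know is by Otto, Palmieri and Wagner \cite{opw2025}. They obtain the leading-order energy of a curve in white noise with a quadratic penalty on its slope, by separating coarse and fine scales. We separate scales as well. We also build curves by repeatedly replacing edges with flat polygons, an idea found in \cite{shor1986} and \cite{dw2023}. Our problem has a monotonicity constraint in place of a penalty, so the scales do not contribute additively. The additional step is to show that any good family of polygons can be flattened and reused at all scales with no loss at leading order.

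Section~\ref{model} expresses $S$ as a supremum and makes the connection with matching. Section~\ref{main} contains the theorems and their proofs. It closes with three remarks, on arbitrary rates, on Brownian networks and on what is left open.

\section{The model and preliminaries}
\label{model}

Let $J_1,J_2,\ldots$ be independent subordinators with a common law and L\'evy measure $\nu$. Put $m=EJ_1(1)$ and $\sigma^2=\Var J_1(1)$. We assume throughout that
\begin{equation}\label{eq:moment}
\sigma>0\qquad\text{and}\qquad EJ_1(1)^{2+\alpha}<\infty\quad\text{for some }\alpha>0\,.
\end{equation}
Write $\xi_k(t)=J_k(t)-mt$ and $\Xi_n=\xi_1+\ldots+\xi_n$. With $\delta_0=0$ and $\delta_k=r_k-km>0$ for $1\le k\le n$, we have $X_k(t)=\xi_k(t)-(\delta_k-\delta_{k-1})t$.

Start the network empty. The unused capacity $L_k$ and the content $W_k$ of station $k$ are given by $L_0=0$ and
\[
L_k(t)=\sup_{0\le s\le t}\big(L_{k-1}(s)-X_k(s)\big)\,,\qquad W_k=X_k-L_{k-1}+L_k\,.
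\]
Iterating the first relation and summing the second gives
\begin{equation}\label{eq:transient}
\sum_{k=1}^nW_k(t)=\sup_{0\le s_1\le\ldots\le s_n\le t}\ \sum_{k=1}^n\big(X_k(t)-X_k(s_k)\big)\,.
\end{equation}
Reverse time and let $t\to\infty$. The total steady-state content is then seen to be distributed as
\begin{equation}\label{eq:S}
S=\sup_{t_1\ge\ldots\ge t_n\ge0}\Big\{\sum_{k=1}^n\xi_k(t_k)-\sum_{k=1}^n\delta_k(t_k-t_{k+1})\Big\}\,,\qquad t_{n+1}=0\,.
\end{equation}
This is finite by the law of large numbers; see \cite{kw1996} for the stability theory of such networks.

Taking all $t_k$ equal shows that $S\ge Z_n^*:=\sup_t(\Xi_n(t)-\delta_nt)$. Equality holds when $r_1\ge\ldots\ge r_n$, because $X_2,\ldots,X_n$ are then nondecreasing. With $\rho=nm/r_n$, the Pollaczek-Khinchin formula gives
\begin{equation}\label{eq:PK}
EZ_n^*=\frac{n\sigma^2}{2\delta_n}=\frac{\rho\sigma^2}{2m(1-\rho)}\,.
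\end{equation}

For $0\le s\le t$ define
\[
V_n(s,t)=\sup_{t\ge t_1\ge\ldots\ge t_n\ge s}\ \sum_{k=1}^n\big(\xi_k(t_k)-\xi_k(s)\big)\,,\qquad\mu_n(t)=EV_n(0,t)\,.
\]
These quantities are nonnegative and nondecreasing in $n$. For $s\le u\le t$,
\begin{equation}\label{eq:V}
V_n(s,t)\le V_n(s,u)+V_n(u,t)\,,\qquad \Var V_n(s,t)\le\sigma^2n(t-s)\,.
\end{equation}
For the first inequality, use the times $t_k\wedge u$ and $t_k\vee u$. The second is the Poincar\'e inequality for Poisson functionals \cite[Ch.~18]{lp2017}, since an extra jump of size $x$ changes $V_n$ by at most $x$.

We need three more standard facts.
\begin{itemize}
\item[(F1)] Let each of $H_1,\ldots,H_p$ be the finite supremum of a separable centered Gaussian family whose variances are at most $s^2$. No independence is assumed. Then $E\max_i(H_i-EH_i)$ and $E\max_i(EH_i-H_i)$ are at most $s\sqrt{2\log p}$. This follows from Gaussian concentration \cite[Ch.~2 and 5]{blm2013}.
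\item[(F2)] A centered L\'evy process $\xi$ with bounded jumps and $\Var\xi(1)=s^2$ can be coupled with a standard Brownian motion $B$ so that
$E\sup_{u\le t}|\xi(u)-sB(u)|\le C\log(2+t)$, where $C$ depends only on the law of $\xi$. At integer times this is the theorem of Koml\'os, Major and Tusn\'ady \cite{kmt1976}. It extends to all times because the oscillations over unit intervals have exponential moments.
\item[(F3)] The all-time maximum of a random walk whose steps have mean $-a<0$ and variance $s^2$ has expectation at most $s^2/(2a)$ \cite{kingman1962}.
\end{itemize}

For independent standard Brownian motions $B_1,B_2,\ldots$, put
\[
v(n)=\frac1{\sqrt n}\,E\max_{1\ge t_1\ge\ldots\ge t_n\ge0}\ \sum_{k=1}^nB_k(t_k)\,.
\]
Next, place $n$ red and $n$ blue points independently and uniformly in the unit square. A red point may be matched to a blue point above it and to its right. Let $U_n$ be the number of blue points left over by a maximum matching. The theorem of \cite{shor1986,ls1989,rt1988} says that there are $0<c<C<\infty$ such that, for all large $n$,
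\begin{equation}\label{eq:known}
c\sqrt n(\log n)^{3/4}\le EU_n\le C\sqrt n(\log n)^{3/4}\,.
\end{equation}

\begin{lemma}\label{lem1}
With $M=\lceil\sqrt{n/\log n}\,\rceil$,
\[
EU_n=\sqrt{2n}\,v(M)+O\big(\sqrt{n\log n}\big)\,.
\]
Consequently $v(M)/(\log M)^{3/4}$ stays bounded away from $0$ and $\infty$ as $M\to\infty$.
\end{lemma}

\begin{proof}
Call a subset of the square a lower set if, with each point, it contains all points below it and to its left. By Hall's theorem, $U_n$ is the largest excess of blue over red points in a lower set. Replacing the two sample sizes by independent Poisson variables of mean $n$ changes the expected maximum by $O(\sqrt n)$.

Cut the square into $M$ equal columns. First allow only staircases, that is, lower sets of constant height in each column. The excess below height $t$ in one column is distributed as $\xi(nt/M)$, where $\xi$ is the difference of two independent unit-rate Poisson processes. By (F2), applied in each column, the expected maximum over staircases is $\sqrt{2n}\,v(M)+O(M\log n)$.

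Now cut the square into $M^2$ equal cells. The cells contained in a given lower set form a staircase. The other cells that meet the set lie on a monotone path of $2M-1$ cells from the upper left to the lower right corner. There are at most $4^M$ such paths, and each contains a Poisson number of points with mean at most $4n/M$. Since $E\max_iP_i\le\log\sum_iEe^{P_i}$, the largest of these numbers has mean $O(M+n/M)$. This proves the formula. The last assertion follows from \eq{known}, as $M$ takes every large integer value.
\end{proof}

\section{The main results}
\label{main}

We first prove that $v(n)/(\log n)^{3/4}$ converges (Theorem~\ref{thm1}). We then pass from Brownian to L\'evy input, and from a finite horizon to the steady state (Theorem~\ref{thm2} and Corollary~\ref{cor2}).

\bigskip
\noindent
{\bf Existence of the constant}

\smallskip
\noindent
In this part $C$ denotes absolute constants, and points of the plane are ordered coordinatewise. A {\em polygon} with $N$ edges is a path $\pi=(p_0,\ldots,p_N)$ with $0\le p_0\le\ldots\le p_N$. Repeated vertices are allowed. If the edge vectors are $(a_i,b_i)$, we put
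\[
|\pi|=\sum_i\sqrt{a_ib_i}\,.
\]
A {\em unit polygon} runs from $(0,0)$ to $(1,1)$. It satisfies $|\pi|\le1$.

Take a white noise on the plane. For $0\le p\le q$, let $\mathcal N(p,q)$ be the noise of the trapezoid between the segment $pq$ and the horizontal axis. By Kolmogorov's criterion we may take $\mathcal N$ continuous, and it is then additive under subdivision of a segment. The {\em gain} of $\pi$ is
\[
G(\pi)=\sum_{i=1}^N\mathcal N(p_{i-1},p_i)-\mathcal N(p_0,p_N)\,.
\]
This is the signed noise between $\pi$ and its chord, and its variance is the area between them.

Let $G_N^+(p,q)$ and $G_N^-(p,q)$ be the maxima of $G$ and of $-G$ over polygons with $N$ edges from $p$ to $q$. They are maxima of continuous Gaussian fields on compact sets, so they have finite means. Put $f(N)=EG_N^+((0,0),(1,1))$, which is nonnegative and nondecreasing. Rescaling the two axes gives
\begin{equation}\label{eq:scale}
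EG_N^\pm(p,q)=f(N)\sqrt{ab}\qquad\text{if }q-p=(a,b)\,.
\end{equation}

For $N\ge8$, let $\mathcal M_N$ be the set of unit polygons with $2N$ edges whose vertices lie in $N^{-2}\mathbb Z^2$ and whose edges satisfy $a_i+b_i\le4/N$. Then $\log\#\mathcal M_N\le CN\log N$. Every unit polygon with $a_i+b_i\le 4/N$ for all $i$ has
\begin{equation}\label{eq:area}
\sum_ia_ib_i\le\frac14\sum_i(a_i+b_i)^2\le\frac2N\,.
\end{equation}
For $F\ge0$ define
\[
\Gamma_N(F)=E\max_{\pi\in\mathcal M_N}\big\{G(\pi)-F(1-|\pi|)\big\}\,.
\]
Suppose that the fine scales yield a gain $F$ along the diagonal. By \eq{scale} they yield $F|\pi|$ along $\pi$, so $\Gamma_N(F)$ should be the net contribution of the coarse scales. The next lemma proves the upper bound that this suggests.

\begin{lemma}\label{lem2}
For $N\ge8$, $M\ge1$ and $F\ge f(M+2)$,
\[
f(NM)\le F+\Gamma_N(F)+\frac{5F}{\sqrt N}+C\sqrt{\log N}\,.
\]
\end{lemma}

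\begin{proof}
Let $\pi$ be a unit polygon with $NM$ edges. Mark every $M$th vertex, and also the points of $\pi$ whose coordinate sum is a multiple of $2/N$. With repetitions if needed, we get points $p_0\le\ldots\le p_{2N}$ that cut $\pi$ into pieces with at most $M$ edges each. Round $p_i$ down to $q_i\in N^{-2}\mathbb Z^2$ and put $q_i^+=q_i+N^{-2}(1,1)$. Then $q=(q_0,\ldots,q_{2N})$ belongs to $\mathcal M_N$.

Extend the $i$th piece by the segments $q_{i-1}p_{i-1}$ and $p_iq_i^+$, and call the result $\pi_i$. Then
\[
G(\pi)=G(q)+\sum_{i=1}^{2N}\big\{G(\pi_i)-G(q_{i-1},q_i,p_i,q_i^+)\big\}\,.
\]
Indeed, in each bracket the chords and the segments $p_iq_i^+$ cancel. The terms $\mathcal N(q_i,p_i)$ telescope, and they vanish for $i=0$ and $i=2N$. Hence $G(\pi)\le G(q)+H(q)$, where
\[
H(q)=\sum_{i=1}^{2N}\big\{G^+_{M+2}(q_{i-1},q_i^+)+G_3^-(q_{i-1},q_i^+)\big\}\,.
\]

Fix $q\in\mathcal M_N$, with edges $(a_i,b_i)$, and let $R_i$ be the rectangle with corners $q_{i-1}$ and $q_i^+$. Its area is at most $a_ib_i+5N^{-3}$. By \eq{scale},
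\[
EH(q)\le(F+f(3))\big(|q|+5/\sqrt N\big)\,.
\]
Moreover, $H(q)$ is a supremum of white noise integrals of functions bounded in absolute value by $2\sum_i1_{R_i}$. For $i<j$, the set $R_i\cap R_j$ lies in the square with corners $q_i$ and $q_i^+$. The rectangles therefore become disjoint when these squares are removed, and \eq{area} gives
\[
\Big\|\sum_i1_{R_i}\Big\|_2\le\Big(\frac2N+\frac{10}{N^2}\Big)^{1/2}+2N\cdot N^{-2}\le\frac C{\sqrt N}\,.
\]
By (F1), $E\max_{q\in\mathcal M_N}(H(q)-EH(q))\le C\sqrt{\log N}$. The lemma follows.
\end{proof}

The functions $f$ and $v$ are related, for $N\ge8$, by
\begin{equation}\label{eq:fv}
v(N)\le f(2N+1)\,,\qquad f(N)\le v(N)+C\sqrt{\log N}\,.
\end{equation}
To see this, note that $v(N)$ is the expected maximum of $G$ over increasing staircases with $N$ columns of width $1/N$. These are unit polygons with $2N+1$ edges, which gives the first inequality. Lemma~\ref{lem2} with $M=1$ and $F=f(3)$ gives $f(N)\le E\max_{\mathcal M_N}G+C\sqrt{\log N}$. Each member of $\mathcal M_N$ differs from a staircase by an area of at most $1/N$, so (F1) gives the second inequality.

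Let $\underline\gamma$ and $\overline\gamma$ be the lower and upper limits of $f(N)/(\log N)^{3/4}$. By \eq{fv} and Lemma~\ref{lem1}, $0<\underline\gamma\le\overline\gamma<\infty$. The key step is to bound $\Gamma_N$ in terms of the {\em lower} limit.

\begin{lemma}\label{lem3}
For $N\ge8$ and $F>0$,
\[
\Gamma_N(F)\le\tfrac34\,\underline\gamma^{4/3}F^{-1/3}\log(2N)+C\sqrt{\log N}\,.
\]
\end{lemma}

\begin{proof}
For $0<\lambda\le1$ consider the linear map
\[
A_\lambda(a,b)=\frac{a+b}2\,(1,1)+\lambda\,\frac{a-b}2\,(1,-1)\,.
\]
It flattens unit polygons towards the diagonal, preserves $a+b$ and has determinant $\lambda$. Up to a fixed sign, $G(\pi)$ is the white noise integral of the winding number of the loop formed by $\pi$ and its reversed chord. Hence the family $(G(A_\lambda\pi))_{\pi\in\mathcal M_N}$ has the same law as $(\sqrt\lambda\,G(\pi))_{\pi\in\mathcal M_N}$. Also,
\begin{equation}\label{eq:flat}
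1-|A_\lambda\pi|\le\lambda^2(1-|\pi|)\,.
\end{equation}
Indeed, with $s=(a+b)/2$ and $d=(a-b)/2$, an edge contributes $s-\sqrt{s^2-d^2}$ to $1-|\pi|$. This is a convex function of $d^2$ that vanishes at zero.

Choose an absolute constant $C_1$ with $8\log\#\mathcal M_N\le C_1^2N\log N$, and put $\beta=\Gamma_N(F)-C_1\sqrt{\log N}$. We may assume that $\beta>0$. Define
\[
F_0=\max(F,\beta)\,,\qquad\lambda_j=(F/F_j)^{2/3}\,,\qquad F_{j+1}=F_j+\beta\sqrt{\lambda_j}\,.
\]
Then $\lambda_j\le1$ and $F_{j+1}\le2F_j$, so $\lambda_j\le2\lambda_{j+1}$.

We construct finite families $\mathcal C_j$ of unit polygons. The family $\mathcal C_0$ contains only the diagonal. To obtain a member of $\mathcal C_{j+1}$, choose $\pi\in\mathcal M_N$. Then replace each edge of $A_{\lambda_j}\pi$ by any member of $\mathcal C_j$, translated and rescaled along the axes to have the same endpoints as that edge. The choices for different edges are unrestricted. Members of $\mathcal C_j$ have $(2N)^j$ edges.

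Let $s_j$ be the largest area between a member of $\mathcal C_j$ and the diagonal. Since \eq{area} applies to $A_{\lambda_j}\pi$, we have $s_{j+1}\le\lambda_j/2+2s_j/N$. As $s_0=0$ and $N\ge8$, induction gives $s_j\le2\lambda_j$.

Put $g_j=E\max_{\mathcal C_j}G$. We claim that $g_j\ge F_j-F_0$. This holds for $j=0$; assume it for $j$. We have
\[
\max_{\mathcal C_{j+1}}G=\max_{\pi\in\mathcal M_N}\big\{G(A_{\lambda_j}\pi)+H_j(\pi)\big\}\,,
\]
where $H_j(\pi)$ is the sum, over the edges of $A_{\lambda_j}\pi$, of the largest gain of a replacement. The rectangles spanned by these edges have disjoint interiors. So $H_j(\pi)$ is the maximum of a Gaussian family with variances at most $2s_j/N\le4\lambda_j/N$, and (F1) gives
\[
E\max_{\pi\in\mathcal M_N}\big(EH_j(\pi)-H_j(\pi)\big)\le C_1\sqrt{\lambda_j\log N}\,.
\]
By scaling, \eq{flat} and the identity $F_j\lambda_j^2=F\sqrt{\lambda_j}$,
\[
EH_j(\pi)=g_j|A_{\lambda_j}\pi|\ge F_j|A_{\lambda_j}\pi|-F_0\ge F_j-F_0-\sqrt{\lambda_j}\,F(1-|\pi|)\,.
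\]
Together these give
\[
g_{j+1}\ge F_j-F_0+\sqrt{\lambda_j}\big(\Gamma_N(F)-C_1\sqrt{\log N}\big)=F_{j+1}-F_0\,,
\]
which proves the claim.

Finally, $F_{j+1}=F_j+\beta F^{1/3}F_j^{-1/3}$, so convexity gives $F_{j+1}^{4/3}\ge F_j^{4/3}+\frac43\beta F^{1/3}$. Therefore
\[
f\big((2N)^j\big)\ge g_j\ge\big(\tfrac43j\beta F^{1/3}\big)^{3/4}-F_0\qquad\text{for all }j\,.
\]
Since $f$ is nondecreasing, $\underline\gamma^{4/3}\ge\frac43\beta F^{1/3}/\log(2N)$. This is the assertion.
\end{proof}

\begin{theorem}\label{thm1}
The limit
\[
\gamma=\lim_{n\to\infty}\frac1{\sqrt n(\log n)^{3/4}}\,E\max_{1\ge t_1\ge\ldots\ge t_n\ge0}\ \sum_{k=1}^nB_k(t_k)
\]
exists, and $0<\gamma<\infty$.
\end{theorem}

\begin{proof}
By \eq{fv} it suffices to prove that $\overline\gamma\le\underline\gamma$. Fix $\varepsilon>0$ and $x>\overline\gamma$. For a large integer $n$ put
\[
M=\lceil n^{1/(1+\varepsilon)}\rceil\,,\qquad N=\lceil M^\varepsilon\rceil\,,\qquad F=x(\log M)^{3/4}\,.
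\]
Then $NM\ge n$ and $F\ge f(M+2)$. Lemmas~\ref{lem2} and~\ref{lem3} give
\[
f(n)\le F+\tfrac34\,\underline\gamma^{4/3}F^{-1/3}\log(2N)+O\big(\sqrt{\log M}\big)\,.
\]
Divide by $(\log M)^{3/4}$, take the upper limit in $n$, and let $x\downarrow\overline\gamma$. We obtain
\[
(1+\varepsilon)^{3/4}\,\overline\gamma\le\overline\gamma+\tfrac34\,\varepsilon\,\underline\gamma^{4/3}\,\overline\gamma^{\,-1/3}\,.
\]
Subtracting $\overline\gamma$, dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $\overline\gamma^{4/3}\le\underline\gamma^{4/3}$.
\end{proof}

The constant in \eq{main} is $\kappa=\gamma^2/2$.

\begin{corollary}\label{cor1}
As $n\to\infty$,
\[
\frac{U_n}{\sqrt n(\log n)^{3/4}}\to2^{-1/4}\gamma=2^{1/4}\sqrt\kappa\qquad\text{in }L^2\,.
\]
\end{corollary}

\begin{proof}
The means converge by Lemma~\ref{lem1} and Theorem~\ref{thm1}, since $\log M\sim\frac12\log n$ in that lemma. Moving one point changes $U_n$ by at most one, so $\Var U_n\le n$ by the Efron-Stein inequality.
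\end{proof}

\bigskip
\noindent
{\bf L\'evy input on a finite horizon}

\smallskip
\noindent
From now on constants may depend on the law of $J_1$. Write $\ell(x,y)=\log_+\min(x,y)$.

\begin{lemma}\label{lem4}
For every $\varepsilon>0$ there is a $C$ such that, for all $n\ge1$ and $t>0$,
\[
\big|\mu_n(t)-\gamma\sigma\sqrt{nt}\,\ell^{3/4}\big|\le\sqrt{nt}\,\big(\varepsilon\ell^{3/4}+C\big)\,,\qquad\text{where }\ell=\ell(n,\sqrt{nt})\,.
\]
\end{lemma}

\begin{proof}
Put $z=nt$. We have $\mu_n(t)\le mz$ because $\xi_k(t_k)\le J_k(t)$, and $\mu_n(t)\le2\sigma\sqrt{nz}$ by Doob's inequality. These bounds settle any range in which $\min(n,z)$ is bounded. It remains to show that
\begin{equation}\label{eq:ratio}
\mu_n(t)\big/\big(\sqrt z\,\ell^{3/4}\big)\to\gamma\sigma\qquad\text{as }\min(n,z)\to\infty\,.
\end{equation}

Suppose first that the jumps are bounded. Let $g=\lceil n\sqrt{(\log z)/z}\,\rceil$. Consider $M$ consecutive groups of $g$ stations, and require $t_k$ to be constant within each group. The sum of the $\xi_k$ in a group is distributed as $\xi_1(g\,\cdot)$. By (F2), the expected supremum under this restriction is
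\begin{equation}\label{eq:group}
\tilde\mu_M=\sigma\sqrt{gMt}\;v(M)+O\big(M\log(2+gt)\big)\,.
\end{equation}
If $g=1$ then $\mu_n(t)=\tilde\mu_n$. In general,
\[
\tilde\mu_{\lfloor n/g\rfloor}\le\mu_n(t)\le\tilde\mu_{\lceil n/g\rceil}+mgt\,.
\]
For the upper bound, raise each $t_k$ to the largest value in its group. This does not decrease $\sum J_k(t_k)$, and it increases $\sum t_k$ by at most $gt$.

If $g\ge2$, both values of $M$ have order $\sqrt{z/\log z}$. Moreover $gM\sim n$ and $\log M\sim\ell\sim\frac12\log z$. Both $mgt$ and the error in \eq{group} are then $O(\sqrt{z\ell})$.

If $g=1$, then $n\le\sqrt{z/\log z}$ and $\ell=\log n$. The error is $O(n\log z)$. This is again $O(\sqrt{z\ell})$, as one sees by treating $n\ge z^{1/4}$ and $n<z^{1/4}$ separately. In both cases Theorem~\ref{thm1} yields \eq{ratio}.

In general write $\xi_k=\xi_k'+\xi_k''$, where $\xi_k''$ is the compensated sum of the jumps larger than $a$. Define $\mu_n'$, $\mu_n''$ and $\sigma'$ accordingly. By Jensen's inequality and the subadditivity of suprema, $\mu_n'\le\mu_n\le\mu_n'+\mu_n''$.

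Let $\bar\nu(x)=\nu(x,\infty)$ and take $a$ so large that $\bar\nu(a)\le1$. The process $\xi_k''$ is the integral over $x>0$ of the compensated Poisson process that counts jumps larger than $x\vee a$. The lemma is already proved for the unit-rate Poisson process, so a change of time gives
\[
\mu_n''(t)\le C\sqrt z\,\big(1+\ell^{3/4}\big)\int_0^\infty\sqrt{\bar\nu(x\vee a)}\,\de x\,,
\]
with an absolute constant $C$. By \eq{moment}, the integral tends to zero as $a\to\infty$. Since also $\sigma'\to\sigma$, \eq{ratio} follows.
\end{proof}

\bigskip
\noindent
{\bf The steady state}

\smallskip
\noindent
We first treat a block of $b$ stations with a common spare capacity $\delta$. In \eq{S} the time window used by a block depends on the other blocks, so we need an upper bound that holds for all windows at once. Note that $\Xi_b(s)+V_b(s,t)$ is the supremum of $\sum_{k\le b}\xi_k(t_k)$ over ordered times in $[s,t]$. It therefore increases with the interval $[s,t]$.

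\begin{lemma}\label{lem5}
For $b\ge1$ and $\delta>0$, put $\ell=\ell(b,b/\delta)$ and $Q=Q(b,\delta)=\kappa\sigma^2b\,\ell^{3/2}/(2\delta)$. For every $\eta\in(0,1)$ there is a $C$, independent of $b$ and $\delta$, with the following properties.
\begin{itemize}
\item[(i)] There is a $T\ge0$, equal to $0$ if $b=1$, such that $\delta T\le Q$ and
\[
\mu_b(T)-\delta T\ge Q-\frac b\delta\big(\eta\ell^{3/2}+C\big)\,.
\]
\item[(ii)] For all $0<c\le\delta$,
\[
E\sup_{0\le s\le t}\big\{\Xi_b(s)+V_b(s,t)-\delta(t-s)-ct\big\}\le Q+\frac b\delta\,\eta\ell^{3/2}+\frac{Cb}c\,.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $t=by^2/\delta^2$, so that $\sqrt{bt}=by/\delta$ and $\delta t=by^2/\delta$. Then $\ell(b,\sqrt{bt})\le\ell+\log_+y$, and $\ell(b,\sqrt{bt})\ge\ell$ when $y\ge1$.

(i) Take $y=\gamma\sigma\ell^{3/4}/2$, for which $\delta t=Q$. If $y<1$ then $Q<b/\delta$, and $T=0$ works. This includes the case $b=1$. Otherwise take $T=t$. For $\varepsilon<\gamma\sigma$, Lemma~\ref{lem4} gives $\mu_b(T)\ge2Q-(b/\delta)y(\varepsilon\ell^{3/4}+C)$. This suffices when $\varepsilon$ is small.

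(ii) By Lemma~\ref{lem4}, for every $\varepsilon>0$ there is a $C$ such that, for all $y\ge0$,
\[
\mu_b(t)\le\frac b\delta\big((\gamma\sigma+\varepsilon)\ell^{3/4}y+\varepsilon y^2+C\big)\,.
\]
Take $\varepsilon$ small. Maximizing over $y$ gives
\begin{equation}\label{eq:mean}
\sup_{t\ge0}\big(\mu_b(t)-\delta t\big)\le Q+\frac b\delta\Big(\frac\eta2\,\ell^{3/2}+C\Big)\,.
\end{equation}
The same bound shows that $\mu_b(t)\le\delta t$ once $y^2/(1+\ell^{3/2})$ is large enough. Put $h=\eta b(1+\ell^{3/2})/(6\delta^2)$. There is then an integer $R$, independent of $b$ and $\delta$, with $\mu_b(Rh)\le\delta Rh$.

Round $s$ down and $t$ up to multiples of $h$. This lowers the expression in (ii) by at most
\[
3\delta h=\frac{\eta b}{2\delta}\big(1+\ell^{3/2}\big)\,.
\]
It therefore remains to bound the expression for $s,t\in h\mathbb Z$.

For integers $0\le a<r\le R$, consider the random walk whose $i$th step is
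\[
V_b\big((a+(i-1)r)h,(a+ir)h\big)-\mu_b(rh)\,.
\]
Add to this list the walk $\Xi_b(ih)$, with $r=1$. Each of these walks $(P_i)$ has centered i.i.d.\ steps, whose variance is at most $\sigma^2brh$ by \eq{V}. Let $\Delta$ be the largest of the variables $\sup_{i\ge0}(|P_i|-cirh/5)$ over the list. By (F3),
\[
E\Delta\le5(R^2+1)\sigma^2b/c\,.
\]

Split $[s,t]$ into consecutive intervals of length $Rh$, followed by at most one shorter interval, and apply the subadditivity in \eq{V}. The centered contributions of the long intervals add up to a difference of two values of one walk. The same is true for the short interval, and $\Xi_b(s)$ is a fifth value. Each of these five values has an index $i$ with $irh\le t$, so its absolute value is at most $\Delta+ct/5$. The long intervals contribute $\mu_b(Rh)-\delta Rh\le0$ each. Hence
\[
\Xi_b(s)+V_b(s,t)-\delta(t-s)-ct\le\sup_{u\ge0}\big(\mu_b(u)-\delta u\big)+5\Delta\,.
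\]
Now use \eq{mean} and $b/\delta\le b/c$.
\end{proof}

\begin{theorem}\label{thm2}
Let the inputs be i.i.d.\ subordinators that satisfy \eq{moment}, and let $\kappa=\gamma^2/2$. For all $K,\varepsilon>0$ there is a $C$, depending only on $K$, $\varepsilon$ and the input law, with the following property. For every $n$ and all positive spare capacities such that
\begin{equation}\label{eq:regular}
|\log(\delta_{k+1}/\delta_k)|\le K/k\,,\qquad1\le k<n\,,
\end{equation}
the total steady-state content satisfies
\[
E\Big|S-\kappa\sum_{k=1}^nw_k\ell_k^{3/2}\Big|\le\sum_{k=1}^nw_k\big(\varepsilon\ell_k^{3/2}+C\big)\,,
\]
where $w_k$ and $\ell_k$ are given by \eq{wl}.
\end{theorem}

\begin{proof}
Put $\Lambda=\sum_kw_k\ell_k^{3/2}$. Fix $\eta\le1/4$ so small that $\theta_-=e^{-4K\eta}-\eta\ge1/2$, and put $\theta_+=e^{4K\eta}$. Call a quantity {\em negligible} if its absolute value is at most $C_0\eta\Lambda+C_\eta\sum_kw_k$. Here $C_0$ depends only on $K$ and the input law, while $C_\eta$ may also depend on $\eta$. It is enough to show that $E|S-\kappa\Lambda|$ is negligible.

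\smallskip
{\em Blocks.} Put $n_0=n$, $b_j=\lceil\eta n_j\rceil$ and $n_{j+1}=n_j-b_j$, stopping when $0$ is reached. Block $j$ consists of the $b_j$ stations $n_{j+1}<k\le n_j$. Let $d_j=\delta_{n_j}$. If $b_j>1$, then $b_j\le2\eta n_j$ and $n_{j+1}\ge n_j/2$, so \eq{regular} gives
\begin{equation}\label{eq:block}
e^{-4K\eta}d_j\le\delta_k\le e^{4K\eta}d_j\,,\qquad n_{j+1}\le k\le n_j\,.
\end{equation}
If $b_j=1$, the same inequalities hold for the only station of the block.

For $k$ in block $j$ we thus have $\theta_\pm d_j/\delta_k=1+O(\eta)$. Since $\eta\le b_j/k\le2$, we also have $|\ell(b_j,b_j/(\theta_\pm d_j))-\ell_k|\le C_\eta$. It follows that both differences
\[
\sum_jQ(b_j,\theta_\pm d_j)-\kappa\Lambda
\]
are negligible. So is the sum over the blocks of the terms $(b/\delta)(\eta\ell^{3/2}+C)$ of Lemma~\ref{lem5}, taken at $(b,\delta)=(b_j,\theta_\pm d_j)$.

Define
\[
c_j=\frac{\eta^2}2\min_{i\le j}d_i\sqrt{n_j/n_i}\,,
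\]
so that $c_j\le\theta_-d_j$. Since $n_{j+1}\le(1-\eta)n_j$, we have $\sum_{j\ge i}\sqrt{n_j/n_i}\le2/\eta$, and hence $\sum_{j\ge i}c_j\le\eta d_i$. Summation by parts gives
\begin{equation}\label{eq:c1}
\sum_jc_j\tau_j\le\eta\sum_jd_j(\tau_j-\tau_{j-1})\qquad\text{whenever }0=\tau_{-1}\le\tau_0\le\tau_1\le\ldots\,.
\end{equation}
Moreover,
\begin{equation}\label{eq:c2}
\sum_j\frac{b_j}{c_j}\le\frac2{\eta^2}\sum_j\sum_{i\le j}\frac{n_i}{d_i}\sqrt{\frac{n_j}{n_i}}\le\frac4{\eta^4}\sum_i\frac{b_i}{d_i}\le C_\eta\sum_kw_k\,.
\end{equation}
Let $D_j(s,t)$ be the supremum of $\sum\xi_k(t_k)$, summed over block $j$, over ordered times in $[s,t]$. As a process in $(s,t)$, it is distributed as $\Xi_{b_j}(s)+V_{b_j}(s,t)$.

\smallskip
{\em Upper bound.} Given $t_1\ge\ldots\ge t_n\ge0$, let $\tau_j$ be the largest time in block $j$, and let $\tau_{-1}=0$. The times of block $j$ lie in $[\tau_{j-1},\tau_j]$. By \eq{block} and \eq{c1},
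\[
\sum_k\delta_k(t_k-t_{k+1})\ge e^{-4K\eta}\sum_jd_j(\tau_j-\tau_{j-1})\ge\sum_j\big(\theta_-d_j(\tau_j-\tau_{j-1})+c_j\tau_j\big)\,.
\]
Therefore, by \eq{S},
\[
S\le\sum_j\sup_{0\le s\le t}\big\{D_j(s,t)-\theta_-d_j(t-s)-c_jt\big\}\,.
\]
By Lemma~\ref{lem5}(ii) and \eq{c2}, $ES$ is at most $\kappa\Lambda$ plus a negligible quantity.

\smallskip
{\em Lower bound.} Let $T_j$ be given by Lemma~\ref{lem5}(i) for $(b_j,\theta_+d_j)$, and now put $\tau_j=T_0+\ldots+T_j$. In \eq{S}, restrict the times of block $j$ to $[\tau_{j-1},\tau_j]$. With $k(u)=\#\{k:t_k>u\}$,
\[
\sum_k\delta_k(t_k-t_{k+1})=\int_0^\infty\delta_{k(u)}\,\de u\le\sum_j\theta_+d_jT_j\,.
\]
The inequality holds by \eq{block}, because $n_{j+1}\le k(u)\le n_j$ for $\tau_{j-1}\le u<\tau_j$, and this interval is empty if $b_j=1$. Beyond the last $\tau_j$ the integrand is $\delta_0=0$. Hence
\[
S\ge S_0:=\sum_j\big(D_j(\tau_{j-1},\tau_j)-\theta_+d_jT_j\big)\,.
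\]
Since $ED_j(\tau_{j-1},\tau_j)=\mu_{b_j}(T_j)$, Lemma~\ref{lem5}(i) shows that $ES_0$ is at least $\kappa\Lambda$ minus a negligible quantity. Combined with the upper bound, this makes both $E(S-S_0)$ and $ES_0-\kappa\Lambda$ negligible.

\smallskip
{\em Fluctuations.} By \eq{V} and the independence of increments, $\Var D_j(\tau_{j-1},\tau_j)\le\sigma^2b_j\tau_j$. So \eq{c1} gives
\[
E|S_0-ES_0|\le\sigma\sum_j\sqrt{b_j\tau_j}\le\sigma\sum_j\Big(c_j\tau_j+\frac{b_j}{c_j}\Big)\le\sigma\eta\sum_jd_jT_j+\sigma\sum_j\frac{b_j}{c_j}\,.
\]
This is negligible, by $d_jT_j\le Q(b_j,\theta_+d_j)$ and \eq{c2}. Finally,
\[
E|S-\kappa\Lambda|\le E(S-S_0)+E|S_0-ES_0|+|ES_0-\kappa\Lambda|\,,
\]
and all three terms are negligible.
\end{proof}

We now compare two natural ways of choosing the rates with the synchronized value \eq{PK}.

\begin{corollary}\label{cor2}
Fix an input law that satisfies \eq{moment}. Let $\rho=nm/r_n$ and $N=\min(n,1/(1-\rho))$. The following limits hold in $L^1$ as $N\to\infty$.
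\begin{itemize}
\item[(i)] If all stations have the same spare capacity, then
\[
\frac{S}{EZ_n^*\,(\log N)^{3/2}}\to\kappa\,.
\]
\item[(ii)] If all stations have the same load, that is, $r_k=km/\rho$, then
\[
\frac{S}{EZ_n^*\,(\log N)^{3/2}\big(\log n-\frac35\log N\big)}\to\kappa\,.
\]
\end{itemize}
\end{corollary}

\begin{proof}
In both cases \eq{regular} holds with $K=1$, and $n/\delta_n=\rho/(m(1-\rho))$.

In (i), $w_k=EZ_n^*/n$ and $\ell_n=\log N+O(1)$. Since $\ell_n-\log(n/k)\le\ell_k\le\ell_n$, the average of the $\ell_k^{3/2}$ is asymptotic to $(\log N)^{3/2}$.

In (ii), $w_k=EZ_n^*/k$ and $\ell_k=\log\min(k,N)+O(1)$. Hence
\[
\sum_{k=1}^n\frac{\ell_k^{3/2}}k\sim\tfrac25(\log N)^{5/2}+(\log N)^{3/2}\log(n/N)\,.
\]
In either case $\sum_kw_k=o(\sum_kw_k\ell_k^{3/2})$, and Theorem~\ref{thm2} gives the limit.
\end{proof}

\noindent
{\bf Remark 1.}
Corollary~\ref{cor2}(i) gives the largest possible cost of losing synchronization when the last station is the bottleneck. Consider all rates with a given $r_n$ and with $\delta_k\ge\delta_n$ for every $k$, without assuming \eq{regular}. The supremum \eq{S} is nonincreasing in each $\delta_k$. The smallest value of $ES/EZ_n^*$ is therefore $1$, attained by ordered rates. The largest is attained by equal spare capacities, and it is asymptotic to $\kappa(\log N)^{3/2}$.

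\medskip
\noindent
{\bf Remark 2.}
Take $\xi_k=\sigma B_k$, so that the content vector is a reflected Brownian motion with tandem routing. Lemma~\ref{lem4} then holds with $\ell=\log n$, by Theorem~\ref{thm1} and scaling. The variance bound in \eq{V} follows from the Gaussian Poincar\'e inequality. The remaining proofs are unchanged, so Theorem~\ref{thm2} holds with $\ell_k=\log k$ and the same $\kappa$.

\medskip
\noindent
{\bf Remark 3.}
Since the first $k$ stations form a tandem of their own, Theorem~\ref{thm2} describes every partial sum $W_1+\ldots+W_k$ in steady state. It does not give the asymptotics of a single $W_k$. It also does not cover dependent inputs, which \cite{kb2020} allows in the ordered case. The numerical value of $\kappa$ remains open; by Corollary~\ref{cor1}, finding it is the same problem as finding the constant for up-right matching.

\end{document}
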